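\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dfn}[1]{{\bf #1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hX}{\widehat X}
\newcommand{\hT}{\widehat T}

\title[Convergence to the Volterra operator]{Exact conditions for the macroscale convergence of random lower triangular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pascoe and Yadav gave variance conditions under which random lower triangular matrices with iid entries converge to a multiple of the Volterra operator, in an SOT-like or a WOT-like sense. We find necessary and sufficient conditions for both modes. The sizes run through any increasing sequence, the entry distribution may depend on the size, and no moments are assumed. Necessity is for independent matrices, while sufficiency holds for every joint law. For a fixed entry distribution along all sizes, WOT-like, SOT-like and norm convergence correspond exactly to finite moments of order $3/2$, $2$ and $3$. We also find thresholds for sparse Bernoulli matrices.
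\end{abstract}
\maketitle

\section{Introduction}

Giving the entries of a Wigner matrix a common nonzero mean is a rank one perturbation, and it pulls a single eigenvalue away from the semicircle. For a triangular matrix the mean has full rank, and the picture changes. The centered Gaussian case leads to the DT-operators of Dykema and Haagerup \cite{DH}. Pascoe and Yadav \cite{PY} found that, on a larger scale, a nonzero mean produces the Volterra operator. We determine exactly when this happens.

Fix an infinite set $A$ of positive integers. \emph{All sums and limits in $N$ are taken over $A$.} For $N\in A$ let $\xi_N$ be any complex random variable, let $\xi^N_{i,j}$ be independent copies of it, and put
\[
X_N=\frac1N\begin{bmatrix}
\xi^N_{1,1}&&0\\ \vdots&\ddots&\\ \xi^N_{N,1}&\cdots&\xi^N_{N,N}
\end{bmatrix},\qquad
T_N=\frac1N\begin{bmatrix}
1&&0\\ \vdots&\ddots&\\ 1&\cdots&1
\end{bmatrix}.
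\]
The \dfn{Volterra operator} on $L^2[0,1]$ is $Vu(x)=\int_0^xu(t)\,dt$. Write $\hX_N=W_NX_NW_N^*$, where $W_N$ identifies $\mathbb C^N$ isometrically with the step functions on $N$ equal intervals. Following \cite{PY}, we call the convergence $\hX_N\to\mu V$ \dfn{SOT-like} if $\hX_Nu\to\mu Vu$ a.s.\ for each $u\in L^2[0,1]$. We call it \dfn{WOT-like} if $\langle\hX_Nu,v\rangle\to\mu\langle Vu,v\rangle$ a.s.\ for each pair $u,v$. The null set may depend on the vectors.

\emph{We take matrices of different sizes to be independent.} By the Borel--Cantelli lemmas, almost sure convergence to a deterministic limit is then the same as complete convergence: for every $\varepsilon>0$, the probabilities of an error exceeding $\varepsilon$ are summable. Hence all our sufficiency statements hold for every joint law of the $X_N$, and our conditions characterize convergence that holds regardless of the joint law.

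Suppose $E\xi_N\to\mu$ and $\xi_N$ has variance $\sigma_N^2$. The main theorem of \cite{PY} gives SOT-like convergence under a hypothesis that amounts to $\sum\sigma_N^2/N<\infty$, and its companion gives WOT-like convergence when $\sum\sigma_N^2/N^2<\infty$. If $A=\mathbb N$, the first hypothesis excludes every fixed nondegenerate distribution. Under stronger moment assumptions one can use operator norm estimates instead. For example, Cheliotis and Louvaris \cite{CL} find the almost sure asymptotics of the norm of a centered triangular matrix with $4+\varepsilon$ moments, and Seginer \cite{Se} compares the norm of an iid matrix with the norms of its rows and columns. Bounds on $\|X_N\|$ cannot settle the question, however, since we will see that SOT-like convergence can hold while $\sup_N\|X_N\|=\infty$ a.s.

Our criterion involves the squared length of the first column and two truncated moments:
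\[
R_N=\frac1{N^2}\sum_{i=1}^N|\xi^N_{i,1}|^2,\qquad
\rho_N=\frac1NE\min(|\xi_N|^2,N^3),\qquad
\bar\mu_N=E\big[\xi_N\one_{|\xi_N|\le N}\big].
\]
Throughout, $m$ ranges over the real numbers $m\geq1$.

\begin{thm}[SOT-like convergence]\label{sot}
We have SOT-like convergence $\hX_N\to\mu V$ if and only if
\begin{gather}
\rho_N\to0\quad\text{and}\quad\bar\mu_N\to\mu,\tag{S1}\label{S1}\\
\sup_{m\ge1}\sum_{N\ge m}\frac Nm\,P\Big(R_N>\frac{KN}m\Big)<\infty\quad\text{for some }K<\infty.\tag{S2}\label{S2}
\end{gather}
These conditions imply
\begin{equation}
\sup_{m\ge1}\frac1m\sum_{N\ge m}N^2P\Big(|\xi_N|^2>\frac{KN^3}m\Big)<\infty\quad\text{for some }K<\infty.\tag{S3}\label{S3}
\end{equation}
If $\sum\rho_N^q<\infty$ for some positive integer $q$, then \eqref{S2} may be replaced by \eqref{S3}.
\end{thm}

For the weak mode, let $\Sigma_N(r)$ be a sum of $\lfloor r\rfloor$ independent copies of $\xi_N$, and put
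\[
n_N=N(N+1)/2,\qquad \tau_N=N^{-2}E\min(|\xi_N|^2,N^4).
\]

\begin{thm}[WOT-like convergence]\label{wot}
We have WOT-like convergence $\hX_N\to\mu V$ if and only if
\begin{gather}
\sum_NP\big(|\Sigma_N(n_N)/n_N-\mu|>\varepsilon\big)<\infty\quad\text{for all }\varepsilon>0,\tag{W1}\label{W1}\\
\sup_{m\ge1}\sum_{N\ge m}P\Big(|\Sigma_N(N^2/m^2)|>\frac{KN^2}m\Big)<\infty\quad\text{for some }K<\infty.\tag{W2}\label{W2}
\end{gather}
These conditions imply
\begin{equation}
\sup_{m\ge1}\frac1{m^2}\sum_{N\ge m}N^2P\Big(|\xi_N|>\frac{KN^2}m\Big)<\infty\quad\text{for some }K<\infty.\tag{W3}\label{W3}
\end{equation}
They are equivalent to \eqref{W3} if $E[\xi_N\one_{|\xi_N|\le N^2}]\to\mu$ and $\sum\tau_N^q<\infty$ for some positive integer $q$.
\end{thm}

For comparison we also treat the usual operator topologies. Here the main input is Seginer's theorem.

\begin{thm}[SOT and norm convergence]\label{norm}
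Almost surely $\hX_N\to\mu V$ in the strong operator topology if and only if \eqref{S1} holds and $\sum_NNP(R_N>K)<\infty$ for some $K$. Almost surely $\|\hX_N-\mu V\|\to0$ if and only if \eqref{S1} holds and this series converges for every $K>0$.
\end{thm}

For a fixed distribution the criteria become moment conditions.

\begin{corollary}\label{fixed}
Let $A=\mathbb N$, and let every $\xi_N$ have the distribution of $\xi$. Then $\hX_N\to\mu V$
\begin{enumerate}
\item in the WOT-like sense if and only if $E|\xi|^{3/2}<\infty$ and $E\xi=\mu$;
\item in the SOT-like sense if and only if $E|\xi|^2<\infty$ and $E\xi=\mu$;
\item a.s.\ in SOT, or equivalently a.s.\ in norm, if and only if $E|\xi|^3<\infty$ and $E\xi=\mu$.
\end{enumerate}
If $A$ is the set of powers of $2$, then {\rm(2)} holds with the exponent $4/3$ in place of $2$.
\end{corollary}

For instance, \cite{PY} obtains SOT-like convergence along the powers of $2$ from a finite variance. Finite variance turns out to be the exact condition for the whole sequence.

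Complete convergence of scalar averages, as in \eqref{W1}, goes back to Hsu and Robbins \cite{HR} and Erd\H os \cite{Er}. Asmussen and Kurtz \cite{AK} treat subsequences, and Pruss \cite{Pr} treats randomly sampled Riemann sums. The additional difficulty here is that the weights come from arbitrary $L^2$ functions. Conditions \eqref{S2} and \eqref{W2} arise from testing on the unit vectors
\[
\phi_m=\sqrt m\,\one_{[0,1/m]}.
\]
We pass from these to all vectors with the Hardy--Littlewood maximal function, an idea taken from the standard proof of the Carleson embedding theorem. Necessity uses a gliding hump argument.

Sections \ref{sotsect} and \ref{wotsect} prove Theorems \ref{sot} and \ref{wot} and apply them to sparse Bernoulli matrices. The last section proves Theorem \ref{norm}. Each section also proves the corresponding part of Corollary \ref{fixed}.

\section{SOT-like convergence}\label{sotsect}

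Let $I_j=((j-1)/N,j/N]$ and define $W_Ne_j=\sqrt N\,\one_{I_j}$. For $u\in L^2[0,1]$ we write $u^N=W_N^*u=(u_1,\dots,u_N)$, so that $u_j=\sqrt N\int_{I_j}u$. The uncentered Hardy--Littlewood maximal function $Mu$ belongs to $L^2[0,1]$, and
\begin{equation}\label{max}
\sqrt N\,|u_j|\le Mu(x)\quad(x\in I_j),\qquad \max_j|u_j|^2\le\max_j\int_{I_j}|u|^2\to0.
\end{equation}
The kernels of $\hT_N=W_NT_NW_N^*$ and $V$ are indicator functions which differ on a set of area $1/(2N)$. The Hilbert--Schmidt norm therefore gives
\begin{equation}\label{det}
\|T_N\|\le1,\qquad\|\hT_N-V\|\le N^{-1/2}.
\end{equation}

We often suppress $N$. We write $y=\xi_N/N$ and extend the entries of $X_N$ to a full iid array $(y_{ij})_{i,j\le N}$. Thus $\rho_N=NE\min(|y|^2,N)$ and $\tau_N=E\min(|y|^2,N^2)$. A tilde denotes symmetrization: $\tilde U=U-U'$, with $U'$ an independent copy of $U$. None of our conditions is affected by discarding finitely many $N$, and in those asking for some $K$ we may assume $K\ge1$.

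We use the following standard facts; see \cite[Chapters 2 and 4]{LT}. Independent events satisfy
\begin{equation}\label{union}
P\Big(\bigcup_lE_l\Big)\ge\tfrac12\min\Big(1,\sum_lP(E_l)\Big).
\end{equation}
Let $x_1,\dots,x_n$ be independent symmetric random vectors. L\'evy's inequalities bound both $P(\max_l\|x_l\|>t)$ and $P(\max_l\|x_1+\dots+x_l\|>t)$ by $2P(\|\sum x_l\|>t)$. The contraction principle gives the same bound for $P(\|\sum\alpha_lx_l\|>t)$, where $\alpha_l\in[-1,1]$ may depend on $\|x_l\|$.

Our first lemma is a form of the stopping time argument of Hoffmann-J\o rgensen \cite{HJ}.

\begin{lemma}\label{cross}
Let $x_1,\dots,x_n$ be iid complex random variables and $S^*=\max_{l\le n}|x_1+\dots+x_l|$. For $t>0$ and every positive integer $q$,
\[
P(S^*>2qt)\le nP(|x_1|>t)+P(S^*>t)^q.
\]
\end{lemma}

\begin{proof}
Continue the random walk indefinitely. Let $\eta_0=0$, and let $\eta_{a+1}$ be the first time after $\eta_a$ at which the walk is at distance more than $t$ from its position at time $\eta_a$. If the first $n$ steps have modulus at most $t$, the walk has modulus at most $2at$ up to time $\min(\eta_a,n)$. In that case $S^*>2qt$ forces $\eta_q\le n$. By the strong Markov property, $P(\eta_q\le n)\le P(S^*>t)^q$.
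\end{proof}

The next lemma is the classical necessity argument for the weak law of large numbers.

\begin{lemma}\label{weak}
For each $N$, let $h_1,\dots,h_{n_N}$ be deterministic vectors of a common norm $\ell_N$ in a Hilbert space, and let $y_l$ be independent copies of $y$. Suppose $\|\sum y_lh_l-w_N\|\to0$ in probability for some deterministic $w_N$. Then there are $c_N\in\mathbb C$ with
\[
N^2E\min(\ell_N^2|y-c_N|^2,1)\to0.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_l$ be independent random signs and $S=\sum\epsilon_l\tilde y_lh_l$. Then $\|S\|\to0$ in probability. Conditionally on the $\tilde y_l$, the variable $\|S\|^2$ has mean $H=\ell_N^2\sum|\tilde y_l|^2$ and second moment at most $3H^2$. By the Paley--Zygmund inequality it is at least $H/2$ with conditional probability at least $1/12$. So $H\to0$ in probability, and $(E\exp(-\ell_N^2|\tilde y|^2))^{n_N}=Ee^{-H}\to1$. It follows that $n_NE\min(\ell_N^2|\tilde y|^2,1)\to0$. By Fubini's theorem we can replace the independent copy of $y$ by a constant without increasing this expectation.
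\end{proof}

The following estimate converts a testing condition into a summable moment bound. We use it with $r=1$ here and with $r=2$ in the next section.

\begin{lemma}\label{embed}
Let $r\in\{1,2\}$, $K\ge1$ and $L=2K$. Suppose the random variables $U_N\ge0$ satisfy
\[
\sum_{N\ge m}(N/m)^rP(U_N>KN/m)\le B\qquad\text{for all }m\ge1.
\]
Then for all $t\ge1$,
\[
\sum_NN^rE\big[\min(tU_N/N,1)^{2r}\one_{U_N>L}\big]\le18B(Kt)^r.
\]
\end{lemma}

\begin{proof}
The hypothesis at $2^l$ gives $\sum_{2^l\le N<2^{l+1}}P(U_N>L)\le B$. Hence for $m\geq 1$,
\[
\sum_{N<m}N^rP(U_N>L)\le B\sum_{1\le2^l<m}2^{(l+1)r}\le8Bm^r.
\]
Adding the terms with $N\ge m$, we get $\sum_NN^rP(U_N>\max(L,KN/m))\le9Bm^r$. With $m=Kt/s$, the sum in the statement is
\[
\int_0^12rs^{2r-1}\sum_NN^rP\big(U_N>\max(L,sN/t)\big)\,ds\le9B(Kt)^r\int_0^12rs^{r-1}ds.\qedhere
\]
\end{proof}

\begin{lemma}\label{sotsuff}
Conditions \eqref{S1} and \eqref{S2} imply SOT-like convergence.
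\end{lemma}

\begin{proof}
Let $\|u\|\le1$ and $L=2K$. Put $b_j=\max(|u_j|^2,1/N)\le1$ and $f=\max(Mu,1)^2\in L^1[0,1]$. By \eqref{max}, $b_j\le f/N$ on $I_j$. Define
\[
\Gamma_N=\sum_jE\big[\min(b_jR_N,1)^2\one_{R_N>L}\big].
\]
Apply Lemma \ref{embed} with $t=f(x)$ and integrate in $x$. This gives the first of the two estimates
\begin{equation}\label{sums}
\sum_N\Gamma_N<\infty,\qquad
\sum_N\frac1N\sum_jb_j^2\le\int_0^1\sum_N\min(f/N,1)^2\le3\int_0^1f<\infty.
\end{equation}

\emph{Truncation.} Let $H_j=\sum_{i=1}^N|y_{ij}|^2$. These are independent copies of $R_N$. The event $G_N=\{b_jH_j\le L\text{ for all }j\}$ satisfies $P(G_N^c)\le\Gamma_N$. Let $X'$ be the lower triangular matrix with entries
\[
y'_{ij}=y_{ij}\one\{b_j|y_{ij}|^2\le L\}.
\]
Then $X'=X_N$ on $G_N$. Since $1\le L/b_j\le LN$,
\begin{equation}\label{trunc}
NE|y'_{ij}|^2\le L\rho_N,\qquad|NEy'_{ij}-\bar\mu_N|\le L\rho_N.
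\end{equation}
As $EX'=T_N\operatorname{diag}(NEy'_{1j})$, we have $\|EX'-\mu T_N\|\to0$. By \eqref{det}, it remains to show that $\|(X'-EX')u^N\|\to0$ a.s.

Put $z_{ij}=(y'_{ij}-Ey'_{ij})u_j$. Then $\|(X'-EX')u^N\|^2=D+\sum_iQ_i$, where
\[
D=\sum_{j\le i}|z_{ij}|^2,\qquad Q_i=\sum_{j,k\le i,\ j\ne k}z_{ij}\overline{z_{ik}}.
\]

\emph{The diagonal term.} Let $H_j'=\sum_{i=1}^N|y'_{ij}|^2\le H_j$. By \eqref{trunc}, $EH_j'\le L\rho_N$ and $D\le2\sum_j|u_j|^2H_j'+2L\rho_N$. Set
\[
D_0=\sum_{j:\,|u_j|^2\le N^{-1/2}}|u_j|^2H_j'\one\{H_j\le L\},\qquad
D_1=\sum_j|u_j|^2H_j'\one\{L<H_j\le L/b_j\}.
\]
If $|u_j|^2>N^{-1/2}$, then $f\geq N|u_j|^2>\sqrt N$ on $I_j$. Thus on $G_N$,
\[
\sum_j|u_j|^2H_j'\le D_0+D_1+L\int_{\{f>\sqrt N\}}f,
\]
and the integral tends to $0$. Each of $D_0$ and $D_1$ is a sum of independent variables and has mean at most $L\rho_N$. The inequalities of Hoeffding and Chebyshev give
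\[
P(D_0>ED_0+\varepsilon)\le e^{-2\varepsilon^2\sqrt N/L^2},\qquad
P(D_1>ED_1+\varepsilon)\le L^2\Gamma_N/\varepsilon^2.
\]
Both bounds are summable, so $D\to0$ a.s.

\emph{The off-diagonal term.} Let $s_p=\sum_{j=1}^NE|z_{1j}|^p$. By \eqref{trunc} and $|z_{ij}|\le2\sqrt L$, both $s_2$ and $s_4$ are $O(1/N)$. Split $E|y'_{1j}|^4$ according to whether $|y_{1j}|^2\le L$. When this fails, $H_j>L$ and $b_j|y'_{1j}|^2\le L\min(b_jH_j,1)$. Therefore
\[
s_4\le16\sum_jb_j^2E|y'_{1j}|^4\le16L^2\Big(\frac{\rho_N}N\sum_jb_j^2+\Gamma_N\Big),
\]
which is summable in $N$ by \eqref{sums}.

The $Q_i$ are real, independent and centered, and $EQ_i^2\le2s_2^2$. In a nonzero term of the expansion of $EQ_i^4$, each column index that appears does so two, three or four times, and the multiplicities add up to eight. Since $s_3\le\sqrt{s_2s_4}$, we have $s_p\le(s_2^2+s_4)^{p/4}$ for $p=2,3,4$. So $EQ_i^4\le C(s_2^2+s_4)^2$ with $C$ absolute. Using $Ns_4=O(1)$, we obtain
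\[
E\Big(\sum_iQ_i\Big)^4\le CN(s_2^2+s_4)^2+12N^2s_2^4=O(N^{-2}+s_4).
\]
This is summable, so $\sum_iQ_i\to0$ a.s.
\end{proof}

For the converse, let $C_j$ be the $j$th column of $X_N$. It contains at least $N/2$ copies of $y$ when $j\le(N+1)/2$, so
\begin{equation}\label{half}
P(R_N>2t)\le2P(\|C_j\|^2>t)\qquad(j\le(N+1)/2).
\end{equation}
Also $E\min(R_N,N)\le\rho_N$, so
\begin{equation}\label{markov}
P(R_N>k)\le\rho_N/k\qquad(1\le k\le N).
\end{equation}

\begin{lemma}\label{sotnec}
SOT-like convergence implies \eqref{S1} and \eqref{S2}.
\end{lemma}

\begin{proof}
First take $u=1$, so that $X_Nu^N=N^{-1/2}\sum_{j\le i}y_{ij}e_i$. Lemma \ref{weak} gives constants with
\begin{equation}\label{cN}
NE\min(|y-c_N|^2,N)\to0.
\end{equation}
For any such constants, replace each entry by $c_N+(y_{ij}-c_N)\one\{|y_{ij}-c_N|^2\le N\}$, and let $\nu_N$ be its mean. With probability tending to $1$, no entry changes. Applied to $u^N$, the new matrix gives a vector with mean $N\nu_NT_Nu^N$ and variance tending to $0$. Hence $N\nu_N\hT_N1\to\mu V1$, and so $N\nu_N\to\mu$.

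By \eqref{cN}, $N|c_N-\nu_N|^2\to0$, and therefore $N|c_N|^2\to0$. Thus \eqref{cN} also holds with $c_N=0$, which says that $\rho_N\to0$. For this choice $|N\nu_N-\bar\mu_N|\le\rho_N$. This proves \eqref{S1}.

Now let $u$ be any vector with $\|u\|\le1$. Complete convergence gives $\sum_NP(\|\sum_ju_j\tilde C_j\|>1)<\infty$. By L\'evy's inequality and \eqref{union},
\[
\sum_N\sum_jP(|u_j|\,\|\tilde C_j\|>1)<\infty.
\]
For large $N$ we have $P(\|C_j\|\le1)\ge1/2$ for all $j$, by \eqref{markov}. Hence $P(|u_j|\|C_j\|>2)\le2P(|u_j|\|\tilde C_j\|>1)$. With \eqref{half}, this yields
\begin{equation}\label{hump}
\sum_N\sum_{j\le(N+1)/2}P(|u_j|^2R_N>8)<\infty.
\end{equation}

Suppose \eqref{S2} fails. For each $l\ge1$ choose $m_l\geq1$ with
\[
\sum_{N\ge m_l}\frac N{m_l}P\Big(R_N>8\cdot4^l\frac N{m_l}\Big)\ge l,
\]
and let $u=\sum_{l\geq1}2^{-l}\phi_{m_l}$. Then $\|u\|\le1$, and $u_j^2\ge4^{-l}m_l/N$ for $j\le N/m_l$. If $N\ge m_l$, at least $N/(2m_l)$ of these indices satisfy $j\le(N+1)/2$. So the sum in \eqref{hump} is at least $l/2$ for every $l$, a contradiction.
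\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sot}}]
Lemmas \ref{sotsuff} and \ref{sotnec} give the equivalence. Put $k=N/m$. The terms in \eqref{S2} and \eqref{S3} are $kP(R_N>Kk)$ and $kNP(|y|^2>Kk)$. Suppose $\rho_N\to0$. By \eqref{union} and \eqref{markov}, for large $N$ the second term is at most twice the first, uniformly in $m$. In the other direction, Lemma \ref{cross} and \eqref{markov} give
\[
kP(R_N>2qKk)\le kNP(|y|^2>Kk)+\rho_N^q.\qedhere
\]
\end{proof}

\subsection{Remarks on SOT-like convergence}

\begin{enumerate}
\item Theorem \ref{sot} contains the main theorem of \cite{PY}. Suppose $E\xi_N\to\mu$ and $\sum\sigma_N^2/N<\infty$. Both $\rho_N$ and $|\bar\mu_N-E\xi_N|$ are at most $E|\xi_N|^2/N$, which is square summable. For $K=4$ and large $N$, Chebyshev's inequality bounds the contribution of $N$ to \eqref{S3} by $\sigma_N^2/N$.
\item Bounded variance is not enough when the distribution varies. Let $A=\mathbb N$, and let $\xi_N-\mu$ equal $\pm N^{3/2}$ with probability $N^{-3}/2$ each and $0$ otherwise. Then $\sigma_N=1$, but the series in \eqref{S3} diverges at $m=4K$.
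\end{enumerate}

\begin{proof}[Proof of the SOT-like statements in Corollary \ref{fixed}]
Let $p=2$ if $A=\mathbb N$, and $p=4/3$ for the powers of $2$. The function $\Phi(t)=\sum_{N^3<t}N^2$ is at most $Ct^{p/2}$ for $t\geq0$, and at least $ct^{p/2}$ for large $t$. So \eqref{S3} at $m=1$ forces $E|\xi|^p<\infty$, and then \eqref{S1} forces $\mu=E\xi$.

Conversely, suppose $E|\xi|^p<\infty$. For $K=1$ the expression in \eqref{S3} is at most $m^{-1}E\Phi(m|\xi|^2)\le CE|\xi|^p$. Also $\bar\mu_N\to E\xi$. In the first case $\rho_N\le E|\xi|^2/N$ is square summable. In the second, $\sum\rho_N=E\sum\min(|\xi|^2/N,N^2)\le CE|\xi|^{4/3}$. Theorem \ref{sot} applies in both cases.
\end{proof}

In the next example the threshold is of order $\sqrt{\log N/\log\log N}$, a scale familiar from the largest eigenvalue of a sparse random graph \cite{KS}.

\begin{corollary}\label{sparse}
Let $A=\mathbb N$, and let $d_N\in(0,N]$ be nondecreasing. Let $\xi_N=N/d_N$ with probability $d_N/N$, and $\xi_N=0$ otherwise. Then we have SOT-like convergence $\hX_N\to V$ if and only if
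\[
\liminf_{N\to\infty}\frac{d_N^2\log d_N}{\log N}>0.
\]
\end{corollary}

\begin{proof}
Condition \eqref{S1} with $\mu=1$ says that $d=d_N\to\infty$, so we may assume this. The variable $d^2R_N$ is binomial with mean $d$. For $K\ge e$ and large $N$, Chernoff's bound gives $P(R_N>K)\le\exp(-Kd^2\log d)$. If the lower limit is positive and $K$ is large, this is eventually at most $N^{-3}$, and \eqref{S2} follows.

Otherwise $d_J^2\log d_J=o(\log J)$ along a sequence of integers $J\to\infty$. Fix $K$. For $J/2\le N\le J$ and $n=\lfloor2Kd^2\rfloor+1$,
\[
P(R_N>2K)\ge\binom Nn\Big(\frac dN\Big)^n\Big(1-\frac dN\Big)^N\ge\Big(\frac dn\Big)^ne^{-2d}=J^{-o(1)},
\]
uniformly in $N$. So the sum in \eqref{S2} at $m=J/2$ is at least $J^{1-o(1)}$.
\end{proof}

In this example \eqref{S1} and \eqref{S3} hold whenever $d_N\to\infty$. Thus \eqref{S2} cannot be replaced by \eqref{S3} in general.

\section{WOT-like convergence}\label{wotsect}

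For real $1\le k\le N$, put
\[
Z_N(k)=\frac1k\sum_{l\le k^2}y_l,
\]
where the $y_l$ are independent copies of $y$. With $k=N/m$, the terms in \eqref{W2} and \eqref{W3} are $P(|Z_N(k)|>K)$ and $k^2P(|y|>Kk)$.

Condition \eqref{W1} is the case $u=v=1$ of WOT-like convergence. We first use it to symmetrize.

\begin{lemma}\label{symm}
Assume \eqref{W1}. Then
\begin{equation}\label{tight}
\sup_{1\le k\le N}P(|Z_N(k)|>|\mu|+1)\to0.
\end{equation}
The variables $\operatorname{Re}\tilde\xi_N$ and $\operatorname{Im}\tilde\xi_N$ satisfy \eqref{W1} with $\mu=0$. Each of \eqref{W2}, \eqref{W3} and WOT-like convergence holds for $\xi_N$ if and only if it holds for both of these variables, with limit $0$.
\end{lemma}

\begin{proof}
Lemma \ref{weak} with $h_l=1/N$ gives $c_N$ such that $\delta_N=E\min(|y-c_N|^2,N^2)\to0$. Let $\nu_N=c_N+E[(y-c_N)\one_{|y-c_N|\le N}]$. Take at most $N^2$ coefficients with $\sum|a_l|^2\le1$. Truncation and Chebyshev's inequality give
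\[
P\Big(\Big|\sum a_l(y_l-\nu_N)\Big|>t\Big)\le(1+t^{-2})\delta_N.
\]
Taking $n_N$ coefficients equal to $1/N$ and using \eqref{W1}, we find $N\nu_N\to\mu$. The same inequality then gives \eqref{tight}. With \eqref{det}, it also gives $\langle\hX_Nu,v\rangle\to\mu\langle Vu,v\rangle$ in probability. Now apply
\[
P(|U|>t+s)P(|U|\le s)\le P(|\tilde U|>t)\le2P(|U|>t/2)
\]
to $U=\langle(\hX_N-\mu V)u,v\rangle$, to $U=Z_N(k)$, and to $U=Z_N(1)$, which is a copy of $y$. This transfers each property between $\xi_N$ and $\tilde\xi_N$. By linearity only real $u,v$ need be tested, so real and imaginary parts can be treated separately.
\end{proof}

We will also need to recover an exponential moment from one tail probability. See Hahn and Klass \cite{HK} for a general comparison of tails with truncated exponential bounds.

\begin{lemma}\label{mgf}
Let $x_1,\dots,x_n$ be iid, real and symmetric. Suppose $0<b\le t$, $\lambda\ge2$ and $4P(|\sum x_l|>t)\le e^{-\lambda}$. Then
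\[
n\log E\exp\Big(\frac\lambda{4t}\,x_1\one_{|x_1|\le b}\Big)\le\lambda.
\]
\end{lemma}

\begin{proof}
Let $S^*$ be the maximal modulus of the walk with steps $x_l\one_{|x_l|\le b}$. L\'evy's inequality and the contraction principle give $P(S^*>t)\le e^{-\lambda}$. By Lemma \ref{cross}, $P(S^*>2qt)\le e^{-q\lambda}$. Hence
\[
Ee^{\lambda S^*/(4t)}\le\sum_{q\ge0}e^{(q+1)\lambda/2}e^{-q\lambda}=\frac{e^{\lambda/2}}{1-e^{-\lambda/2}}\le e^\lambda.\qedhere
\]
\end{proof}

Below, $e^{-\varepsilon/0}$ is read as $0$.

\begin{lemma}\label{gauss}
If the $\xi_N$ are real and symmetric and satisfy \eqref{W1} with $\mu=0$, then $\sum_Ne^{-\varepsilon/\tau_N}<\infty$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
Fix $0<t<1$. Let $x_l=y_l/N$ and $n=n_N$, and define $\lambda=\lambda_N$ by
\[
e^{-\lambda}=4P(|x_1+\dots+x_n|>t)+N^{-2}.
\]
Then $\sum e^{-\lambda_N}<\infty$, and $2\le\lambda\le n$ for large $N$. Lemma \ref{mgf} and $\cosh s\ge1+s^2/2$ give
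\[
1+\frac{\lambda^2}{32t^2}E[x_1^2\one_{|x_1|\le t}]\le e^{\lambda/n}\le1+\frac{2\lambda}n.
\]
Also $nP(|x_1|>t)\le e^{-\lambda}$, by L\'evy's inequality and \eqref{union}. Thus for large $N$,
\[
\tau_N\le2nE\min(x_1^2,1)\le128t^2/\lambda+2e^{-\lambda}\le130t^2/\lambda.
\]
So $e^{-130t^2/\tau_N}\le e^{-\lambda_N}$, and $t$ can be taken arbitrarily small.
\end{proof}

The next proof uses the Fuk--Nagaev inequality \cite{FN,Na} in the following form. There are absolute constants $C,c>0$ such that independent centered real variables satisfy
\begin{equation}\label{fuk}
P\Big(\Big|\sum x_l\Big|>1\Big)\le C\sum Ex_l^4+2\exp\Big(-c\Big/\sum Ex_l^2\Big).
\end{equation}

\begin{lemma}\label{wotsuff}
If the $\xi_N$ are real and symmetric and $\mu=0$, then \eqref{W1} and \eqref{W2} imply \eqref{W3} and WOT-like convergence.
\end{lemma}

\begin{proof}
By L\'evy's inequality, \eqref{union} and \eqref{tight}, for large $N$ and all $1\le k\le N$ we have
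\[
k^2P(|y|>Kk)\le8P(|Z_N(k)|>K).
\]
This gives \eqref{W3}, which is the hypothesis of Lemma \ref{embed} for $r=2$ and $U_N=|y|$. Let $L=2K$. We will show that for all real $u,v\in L^2[0,1]$,
\begin{equation}\label{goal}
\sum_NP\big(|\langle\hX_Nu,v\rangle|>16L+1\big)<\infty.
\end{equation}
Since $L$ does not depend on $u$ and $v$, scaling $u$ then finishes the proof.

For $j\le i$ put $a_{ij}=v_iu_j$ and $b_{ij}=\max(|a_{ij}|,1/N)$, so that $\langle\hX_Nu,v\rangle=\sum a_{ij}y_{ij}$. The function $F(x,x')=\max(Mv(x)Mu(x'),1)$ lies in $L^2([0,1]^2)$. By \eqref{max}, $b_{ij}\le F/N$ on $I_i\times I_j$, and we may take $N$ so large that all $b_{ij}\le1/L$. Integrating Lemma \ref{embed} with $t=F(x,x')$ shows that
\[
\Gamma_N=\sum_{j\le i}E\big[\min(b_{ij}|y|,1)^4\one_{|y|>L}\big]
\]
is summable. Outside an event of probability at most $\Gamma_N$, all $b_{ij}|y_{ij}|\le1$. Then $\sum a_{ij}y_{ij}=S+S'$, where
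\begin{align*}
S&=\sum_{|a_{ij}|>N^{-2/3}}a_{ij}y_{ij}\one\{|y_{ij}|\le L\},\\
S'&=\sum_{j\le i}a_{ij}y_{ij}\one\{b_{ij}|y_{ij}|\le1\}\,\one\{|y_{ij}|>L\text{ or }|a_{ij}|\le N^{-2/3}\}.
\end{align*}
The terms of $S'$ are independent and symmetric. With $\kappa=\|u\|^2\|v\|^2$, their variances add up to at most $\kappa\tau_N$, and their fourth moments to at most $\Gamma_N+\kappa L^4N^{-4/3}$. By \eqref{fuk} and Lemma \ref{gauss}, $\sum_NP(|S'|>1)<\infty$.

To estimate $S$ we sort its coefficients by size. For integers $s\ge0$ let
\[
k_s=N/2^s,\qquad\beta_s=4^s\,|\{F>2^{s-1}\}|.
\]
The $\beta_s$ do not depend on $N$, and $\sum\beta_s<\infty$ because $F\in L^2$. Every coefficient of $S$ satisfies $2^{s-1}<N|a_{ij}|\le2^s$ for some $s$ in
\[
\mathcal S_N=\{s:N^{1/3}<2^s\le N\}.
\]
For a given $s$ there are at most $\beta_sk_s^2$ such coefficients, each of modulus at most $1/k_s$. The function $\Lambda(x)=\log E\exp(xy\one_{|y|\le L})$ is nonnegative, even and convex. Hence
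\begin{equation}\label{logmgf}
\log Ee^{\theta S}\le\sum_{s\in\mathcal S_N}\beta_s\,k_s^2\Lambda(\theta/k_s).
\end{equation}
Put $p_{N,s}=4P(|Z_N(k_s)|>K)$, and define $\lambda=\lambda_N$ and $\theta$ by
\[
e^{-\lambda}=\sum_{s\in\mathcal S_N}\beta_sp_{N,s}+e^{-1/\tau_N}+N^{-2},\qquad\theta=\frac\lambda{8L}.
\]
By \eqref{W2} at $m=2^s$ and Lemma \ref{gauss}, $\sum_Ne^{-\lambda_N}<\infty$. In particular $\lambda\to\infty$. Note also that $\lambda\tau_N\le1$. For large $N$, each $s\in\mathcal S_N$ falls under one of three cases.
\begin{itemize}
\item If $\beta_s>e^{-\lambda/2}$, then $p_{N,s}\le e^{-\lambda/2}$. Apply Lemma \ref{mgf} with $x_l=y_l/k_s$, $n=\lfloor k_s^2\rfloor$, $t=L$, $b=L/k_s$, and $\lambda/2$ in place of $\lambda$. It gives $k_s^2\Lambda(\theta/k_s)\le\lambda$.
\item If $k_s\ge\lambda$, we use $e^x\le1+x+x^2$ for $|x|\le1$. It gives $k_s^2\Lambda(\theta/k_s)\le\theta^2\tau_N\le\lambda$.
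\item Otherwise $\beta_s\le e^{-\lambda/2}$ and $1\le k_s<\lambda$. There are at most $1+\log_2\lambda$ such $s$. For them, $\cosh x\le e^{x^2/2}$ gives $k_s^2\Lambda(\theta/k_s)\le\theta^2L^2/2\le\lambda^2$.
\end{itemize}
So for large $N$, \eqref{logmgf} yields
\[
\log Ee^{\theta S}\le\lambda\sum_{2^s>N^{1/3}}\beta_s+(1+\log_2\lambda)\lambda^2e^{-\lambda/2}\le\lambda.
\]
Therefore $P(|S|>16L)\le2e^{\lambda-16L\theta}=2e^{-\lambda}$, which is summable. This proves \eqref{goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{wot}}]
By Lemmas \ref{symm} and \ref{wotsuff}, conditions \eqref{W1} and \eqref{W2} imply WOT-like convergence and \eqref{W3}.

Conversely, assume WOT-like convergence. Then \eqref{W1} holds, and by Lemma \ref{symm} we may take $\xi_N$ real and symmetric and $\mu=0$. If \eqref{W2} fails, choose $m_l\geq1$ with
\[
\sum_{N\ge m_l}P(|Z_N(N/m_l)|>4^{l+1})\ge l,
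\]
and let $u=\sum_{l\geq1}2^{-l}\phi_{m_l}$. For $k=N/m_l\ge1$ we have $u_iu_j\ge4^{-l}/k$ whenever $j\le i\le k$, and there are at least $k^2/4$ such pairs. Split $Z_N(k)$ into four sums, none with more terms than there are such pairs. The contraction principle gives
\[
P(|Z_N(k)|>4^{l+1})\le8P(|\langle\hX_Nu,u\rangle|>1).
\]
So $\sum_NP(|\langle\hX_Nu,u\rangle|>1)\ge l/8$ for every $l$, a contradiction.

Finally, assume \eqref{W3} and $\sum\tau_N^q<\infty$, and suppose that $\nu_N=E[y\one_{|y|\le N}]$ satisfies $N\nu_N\to\mu$. For $1\le k\le N$, let $S^*$ be the maximal modulus of a walk with $n\le k^2$ steps $(y_l-\nu_N)/k$. Truncation and Kolmogorov's inequality give $P(S^*>t)\le(1+t^{-2})\tau_N$. Once $|\nu_N|\le t/2$, Lemma \ref{cross} gives
\[
P(S^*>2qt)\le k^2P(|y|>tk/2)+(1+t^{-2})^q\tau_N^q.
\]
Since $k|\nu_N|$ is bounded, the choice $t=2K$ and $n=\lfloor k^2\rfloor$ proves \eqref{W2}. Now take $k=N$, $n=n_N$ and any $0<t<1$. The right side is summable by \eqref{W3} at $m=2K/t$, which proves \eqref{W1}.
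\end{proof}

Since $Z_N(k)$ has variance at most $\sigma_N^2/N^2$, Chebyshev's inequality shows that Theorem \ref{wot} contains the WOT-like theorem of \cite{PY}.

\begin{proof}[Proof of Corollary \ref{fixed}(1)]
Condition \eqref{W3} at $m=1$ forces $E|\xi|^{3/2}<\infty$, and then \eqref{W1} forces $\mu=E\xi$. Conversely, suppose this moment is finite. Then the truncated means tend to $E\xi$, and $\tau_N\le E|\xi|^{3/2}/N$. For $K=1$ the expression in \eqref{W3} is at most $m^{-2}E(m|\xi|)^{3/2}\le E|\xi|^{3/2}$.
\end{proof}

Let $A=\mathbb N$ and $\alpha\ge0$, and let $\xi_N=N^\alpha$ with probability $N^{-\alpha}$ and $\xi_N=0$ otherwise. In \cite{PY}, WOT-like convergence to $V$ is proved for $\alpha<1$, and the range $\alpha\ge1$ is left undecided. It holds exactly when $\alpha\le1$.
\begin{itemize}
\item If $\alpha\le1$, then $\tau_N\le1/N$, the truncated mean is $1$, and the sums in \eqref{W3} vanish for $K=1$.
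\item If $1<\alpha<2$, the nonzero terms in \eqref{W3} are those with $m\le N<(m/K)^{1/(2-\alpha)}$. The expression there has order $m^{(\alpha-1)/(2-\alpha)}$, which is unbounded.
\item If $\alpha\ge2$, then $\liminf P(X_N=0)>0$.
\end{itemize}

\section{Norm convergence and singular values of $X_N$}

We use the following theorem of Seginer \cite{Se}. There is an absolute constant $C_0$ such that, if $Y$ is a real $N\times N$ matrix with iid centered entries and $h\le2\log N$ is a positive even integer, then
\begin{equation}\label{seg}
E\|Y\|^h\le C_0^h\Big(E\max_j\|Ye_j\|^h+E\max_i\|Y^*e_i\|^h\Big).
\end{equation}

\begin{lemma}\label{normlemma}
Suppose \eqref{S1} holds and $\sum_NNP(R_N>t^2)<\infty$ for some $t>0$. Then $\limsup\|\hX_N-\mu V\|\le Ct$ a.s., where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $y'_{ij}=y_{ij}\one_{|y_{ij}|\le t}$, and let $X'$ be the corresponding lower triangular matrix. Then $P(X'\ne X_N)\le NP(R_N>t^2)$ is summable. For $N\ge t^2$ we have $|NEy'_{11}-\bar\mu_N|\le\rho_N/\min(t,1)$, so $\|EX'-\mu T_N\|\to0$.

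Let $R'=\sum_i|y'_{i1}|^2$ and $h=2\lfloor\log N\rfloor$. For large $N$ we have $P(R'>t^2)\le1/N$, so Lemma \ref{cross} gives $P(R'>2qt^2)\le N^{-q}$. Thus
\[
E(R')^{h/2}\le(2t^2)^{h/2}\sum_{q\ge0}\big((q+1)e^{-q}\big)^{\log N}\le3(2t^2)^{h/2}.
\]
Consider the full matrix $Y=(y'_{ij}-Ey'_{ij})_{i,j\le N}$. Since $\sqrt N\,|Ey'_{11}|\to0$, for large $N$ the length of each row and column of $Y$ has $L^h$ norm at most $2t$. Applying \eqref{seg} to the real and imaginary parts gives
\[
(E\|Y\|^h)^{1/h}\le4C_0(2N)^{1/h}t\le8C_0t
\]
for large $N$. The matrix $X'-EX'$ is the conditional expectation of $Y$ given its lower triangular entries, so it obeys the same bound. Hence $P(\|X'-EX'\|>8eC_0t)\le e^{-h}\le e^2N^{-2}$. The Borel--Cantelli lemma and \eqref{det} finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{norm}}]
Assume \eqref{S1}. If the series converges for every $K>0$, Lemma \ref{normlemma} gives norm convergence. If it converges for one $K$, the lemma gives $\sup\|X_N\|<\infty$ a.s., and \eqref{S2} holds as well. Theorem \ref{sot}, applied to a countable dense set of vectors, then gives convergence in SOT a.s.

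Conversely, either mode implies \eqref{S1} by Theorem \ref{sot}. Under SOT convergence, the uniform boundedness principle gives a $t$ with $P(\sup_N\|X_N\|\le t)>0$. By independence,
\[
\sum_NP\big(\max_j\|C_j\|>t\big)<\infty.
\]
Under norm convergence this holds for every $t>0$, because the columns of $T_N$ have length at most $N^{-1/2}$. In both cases \eqref{union} and \eqref{half} give $\sum_NNP(R_N>2t^2)<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}(3)]
Suppose $E|\xi|^3<\infty$. Then \eqref{S1} holds with $\mu=E\xi$. For every $t>0$, Lemma \ref{cross} gives the summable bound
\[
NP(R_N>6t)\le N^2P(|\xi|^2>tN^2)+N\Big(\frac{E|\xi|^2}{tN}\Big)^3.
\]
Conversely, if $\sum NP(R_N>K)<\infty$, then $\sum N^2P(|\xi|^2>KN^2)<\infty$ by \eqref{union}. So $E|\xi|^3<\infty$, and \eqref{S1} gives $\mu=E\xi$.
\end{proof}

Under norm convergence, the $k$th largest singular value of $X_N$ tends a.s.\ to that of $\mu V$, namely $2|\mu|/(\pi(2k-1))$. SOT-like convergence alone does not give this. Indeed, let $A=\mathbb N$ and take a fixed distribution with finite variance and infinite third moment. The convergence is SOT-like, but $\sum_NP(\|X_N\|>t)=\infty$ for every $t$, by the last two proofs. So the largest singular values of the independent matrices $X_N$ are almost surely unbounded.

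\end{document}
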